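# Learning from Correlated and Entangled Quantum Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Picture a quantum device that emits one system after another, while a tester measures a random selection of them to learn about a system left untouched. Most quantum learning algorithms assume that these systems are independent copies of one state, but a real device may drift, remember, or cheat. Fawzi, Kueng, Markham and Oufkir showed that non-adaptive single-copy algorithms can drop this assumption with an overhead logarithmic in the dimension $d$. They asked whether general algorithms can do the same or face an information-theoretic limit.

We answer this question by showing that the overhead is governed by the dimension $Q$ of the learner's quantum memory. Every $k$-copy learner can be lifted to arbitrary streams of $O(k^3\min\{Q,d\}\ln d)$ systems, improving the previous $O(k^3d^2\ln d)$. Conversely, $\Omega(\min\{Q,d\}+\ln d)$ systems are necessary already for constant $k$. A polynomial barrier persists for convex tasks: we give a binary classification problem that needs $O(1)$ systems from any separable stream but $\Omega(d^{1/3})$ from an entangled one. Finally, we show that certifying a fixed target state escapes these barriers, however much memory the original tester uses.

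## 1 Introduction

### 1.1 Two Motivating Examples

Suppose you run a laboratory with a source of quantum states. You know a test that estimates the purity of a state from a few pairs of copies, and you would like to use it to describe the next state that the source produces. However, the source depends on conditions that you do not control, so its outputs are correlated. You must decide how many of them to sacrifice before you can say anything about the one you keep.

Now suppose you buy your states from a supplier instead. You inspect a random sample of each shipment and use the rest. The supplier does not know which systems you will pick, but it knows your test and may entangle the whole shipment to defeat it. Your test is provably correct on independent copies. You would like to know what that proof is still worth.

### 1.2 Learning Without Independence

Both examples ask us to move a guarantee from one learning framework to another.

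**I.I.D. Setting.** The learner receives $k$ copies of an unknown $d$-dimensional state and makes a prediction about that state.

**Stream Setting.** An adversary prepares an arbitrary joint state of $N$ systems, and a random one is held out. The learner measures the others and makes a prediction about the held-out system, conditioned on what the learner reports. This is the framework of Fawzi et al. [1].

**Quantum Memory.** A learner that handles its copies one at a time may carry a quantum register from each copy to the next. We write $Q$ for the dimension of this register. Adaptive single-copy learners have $Q=1$, and any collective measurement can be performed with $Q=d^{k-1}$.

At constant accuracy, Fawzi et al. lift any i.i.d. learner to streams of length $O(k^3d^2\ln d)$. For non-adaptive single-copy learners they need only $\tilde O(k^2\ln d)$ [1, Theorems 2.1 and 2.3]. The first bound is exponential in the number of qubits, and the second is nearly linear in it. They leave open whether an efficient lifting exists for general algorithms [1, Section 3.2].

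Is adaptivity an obstacle? Are collective measurements? If there is a limit, which tasks avoid it?

### 1.3 Our Contributions

1. **Lifting Arbitrary Learners.** We give a lifting whose cost is linear in the smaller of the memory dimension and the system dimension. It shows that adaptivity is harmless, and it saves a factor of $d$ for unrestricted learners.

   **Theorem 1.1 (Informal Version).** *A $k$-copy learner with memory $Q$ can be lifted to streams of length $O(k^3\min\{Q,d\}\ln d)$. If $Q=1$, length $O(k^2\ln d)$ suffices.*

2. **An Information-Theoretic Limit.** Both dimension factors are needed. The lower bound holds against stream learners with unlimited memory.

   **Theorem 1.2 (Informal Version).** *For all $Q$ and $d$, some task is solvable from $O(1)$ copies with memory $Q$ but requires streams of length $\max\{\min\{Q,d\},\lfloor\log_4 d\rfloor\}$.*

   For constant $k$, the price of dropping independence is therefore $\Theta(\ln d)$ for single-copy learners and $\tilde\Theta(d)$ for general learners.

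3. **Convex Tasks.** The preceding lower bound uses the fact that a mixture of states can lose a property that all of them have. We show that a barrier remains when this cannot happen, and that entanglement is then its cause.

   **Theorem 1.3 (Informal Version).** *Some convex task is solvable on separable streams of length $O(1)$, but on entangled streams of length at most $d^{1/3}/3$ no learner does better than guessing.*

4. **Certification.** We identify a broad class of tasks for which even collective learners lift efficiently.

   **Theorem 1.4 (Informal Version).** *Suppose $k$ copies distinguish a fixed state $\sigma_0$ from all states outside a convex set $K$. Then $O(k^2\ln d)$ systems suffice to certify closeness to $K$ against arbitrary streams, while accepting an honest source of $\sigma_0$.*

Our general upper and lower bounds differ by a factor $O(\min\{Q,\ln d\})$ for constant $k$. We do not claim optimal dependence on $k$ or on the accuracy, and we do not determine the best exponent of $d$ for convex tasks.

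### 1.4 Related Work

The closest work is [1], which builds on the formulation of tomography by Christandl and Renner [2]. To our knowledge, its two theorems are the best previous liftings for arbitrary tasks. Zambrano [3, 4] analyzes state tomography and classical shadows for non-i.i.d. sources. Quantum memory is known to save exponentially many copies in the i.i.d. setting [5], and our results describe what relying on it can cost outside that setting.

Our lifting follows the information-theoretic approach to de Finetti theorems, in which one conditions on a random number of measurements and applies the chain rule. This approach was developed by Brandão, Christandl and Yard [6], Brandão and Harrow [7], Li and Smith [8], and Berta et al. [9], and it is also used in [1]. Our case $Q=1$ is a short adaptation of these arguments.

The factor $d^2$ in earlier bounds arises by applying Pinsker's inequality after a measurement that may shrink trace distance by a factor of order $d$ [9, 10]. We avoid this loss with an operator-valued version of the variance calculation for classical shadows of Huang, Kueng and Preskill [11].

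Other de Finetti theorems approximate the marginals of a symmetric state by a *mixture* of product states [12]. Recent examples include the optimal rates of Jeronimo, Wu and Xu [13] and a theorem for interactive local measurements [14]. Such an approximation does not by itself lift a learner: the hard streams in Theorem 1.2 are exactly mixtures of i.i.d. states.

Our lower bounds use the optimal fidelity of pure-state estimation (see [15]), Blom's key distribution scheme [16], and the antisymmetric state. The last is the standard counterexample to dimension-free de Finetti theorems [12]. As observed in [1], it obstructs one method of proof. We use it to rule out all learners.

For certification, the postselection technique [17] handles general sources at the cost of a factor $(N+1)^{d^2-1}$ in the error probability. We use minimax duality instead, together with a sampling argument in the style of Bouman and Fehr [18].

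## 2 Learning Frameworks

### 2.1 Basic Definitions

A *system* has Hilbert space $\mathbb C^d$ with $d\ge2$. An *effect* is an operator $0\le W\le I$. We write
$$\Delta(\alpha,\beta)=\tfrac12\|\alpha-\beta\|_1,\qquad D(\alpha\|\beta)=\operatorname{tr}\alpha(\ln\alpha-\ln\beta),\qquad F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1,$$
and $I(A;B)=D(\rho_{AB}\|\rho_A\otimes\rho_B)$. For a set $K$ of states, $\Delta(\sigma,K)=\inf_{\tau\in K}\Delta(\sigma,\tau)$.

We use data processing, strong subadditivity, Uhlmann's theorem and Pinsker's inequality $\Delta^2\le D/2$, as found in [19]. We also use that $I(A;B)\le\ln\dim B$ for separable states, and in particular when $A$ is classical. Measurements have finitely many outcomes, and no bound depends on their number.

A *task* is a family $(K_p)_p$ of nonempty closed sets of states. The prediction $p$ is correct for $\sigma$ if $\sigma\in K_p$. The task is *convex* if every $K_p$ is convex. For a closed convex set $K$, the minimax theorem gives
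$$\Delta(\sigma,K)=\max_{0\le W\le I}\big(\operatorname{tr}W\sigma-c_W\big),\qquad c_W=\max_{\tau\in K}\operatorname{tr}W\tau.\tag{1}$$

### 2.2 I.I.D. Setting

A *$(k,\delta)$-learner* $\mathcal A$ is a measurement on $k$ systems such that, for every $\sigma$, its output $p$ on $\sigma^{\otimes k}$ satisfies $\Pr[\sigma\notin K_p]\le\delta$.

The learner has *memory $Q$* if it can be implemented with a classical register $C$ of any size and a quantum register $R$ of dimension $Q$, as follows.

1. The registers $CR$ start in a fixed state.
2. For $j=1,\dots,k$, a channel $\Lambda_j$ maps $CR$ and the $j$th system to $CR$.
3. The prediction is read from $C$.

### 2.3 Stream Setting

The adversary fixes a state on $A_1\cdots A_N$. The systems are then shuffled by a uniformly random permutation that is hidden from the learner. We may therefore define a *stream* to be a permutation-invariant state $\rho$ on $N$ systems.

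A *stream learner* $\mathcal B$ is any measurement on $A_1\cdots A_{N-1}$. It outputs a prediction $p$ and a record $w$, called calibration information in [1]. The *test state* $\sigma_{w,p}$ is the state of $A_N$ conditioned on this output. The error at accuracy $\varepsilon\in(0,1]$ is
$$\operatorname{err}_\varepsilon(\mathcal B)=\sup_\rho\ \Pr\big[\Delta(\sigma_{w,p},K_p)>\varepsilon\big].$$

In [1], tasks are indexed by a precision parameter and satisfy a robustness condition. Here $K_p$ is the success set at one precision, and its trace-distance neighborhoods play the role of the coarser precisions.

### 2.4 The Price of Dropping Independence

To isolate the role of the dimensions, we fix the other parameters.

**Definition 2.1.** Let $\operatorname{Price}(d,Q)$ be the least $N$ such that every task with a $(1000,1/10)$-learner of memory $Q$ has a stream learner on $N$ systems with $\operatorname{err}_{1/50}\le1/3$.

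## 3 General Tasks: Quantum Memory Determines the Price

### 3.1 Learners with Small Memory Can Be Lifted

> **Question:** Which feature of an i.i.d. learner controls the length of the stream that it needs?

Each system of a stream may be correlated with what the learner has stored so far. If it is not, the learner behaves exactly as it would on independent copies. If it is, then measuring the stored registers reveals information about the test system. The total information available is at most $\ln d$, so after a random number of such measurements little correlation is left.

The key step is to quantify how much information the measurement reveals.

**Lemma 3.1.** *For every $Q$ there is a measurement $\mathcal M_Q$ on a $Q$-dimensional register $R$ with the following property. For every finite-dimensional register $B$ and all states $\alpha,\beta$ on $RB$,*
$$\Delta(\alpha,\beta)^2\le 3Q\cdot D\big((\mathcal M_Q\otimes\mathrm{id})\alpha\ \big\|\ (\mathcal M_Q\otimes\mathrm{id})\beta\big).$$

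The proof is in Appendix A.1. Algorithm 1 applies this measurement to the learner's memory or to a raw system, whichever is smaller.

---

**Algorithm 1** Calibrated Sampler$(\mathcal A,L)$

**Require:** a $(k,\delta)$-learner $\mathcal A$ with memory $Q$, and a stream of length $N\ge k(L+1)$.

1. If $Q\le d$, set $n=L$ and define a *probe* as follows. Take $k$ unused systems and draw $j$ uniformly from $\{1,\dots,k\}$. Run the first $j$ steps of a fresh instance of $\mathcal A$, and measure $R$ with $\mathcal M_Q$. Record $j$, the content of $C$, and the outcome.
2. If $Q>d$, set $n=kL$. A *probe* measures one unused system with $\mathcal M_d$ and records the outcome.
3. Draw $t$ uniformly from $\{0,\dots,n-1\}$. Perform $t$ probes, with records $Y_1,\dots,Y_t$, and set $w=(t,Y_1,\dots,Y_t)$.
4. Run $\mathcal A$ on $k$ unused systems to obtain $p$. Output $(w,p)$.

---

**Theorem 3.2.** *Algorithm 1 satisfies*
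$$\operatorname{err}_\varepsilon\le\delta+\frac k\varepsilon\sqrt{\frac{3\min\{Q,d\}\ln d}{L}}.$$
*Hence error $\delta+\eta$ is achieved with $N=O\big(k^3\min\{Q,d\}\ln d/(\varepsilon\eta)^2\big)$ for any $\eta\in(0,1)$.*

*Proof.* Fix a stream. Conditioned on $w$, the unused systems are still permutation invariant. Let $\sigma_w$ be their common marginal.

Let $u(w)$ be the total variation distance between the law of $p$ given $w$ and the output law of $\mathcal A$ on $\sigma_w^{\otimes k}$. Let $s(w)=\mathbb E[\Delta(\sigma_{w,p},\sigma_w)\mid w]$. An error requires either $\sigma_w\notin K_p$ or $\Delta(\sigma_{w,p},\sigma_w)>\varepsilon$. By the guarantee of $\mathcal A$ and Markov's inequality, its probability is at most
$$\delta+\mathbb E\,u(w)+\mathbb E\,s(w)/\varepsilon.\tag{2}$$

Now consider the experiment in which all $n$ probes are performed. It uses $kL$ systems. For any group $B$ of the remaining systems, the chain rule gives
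$$\mathbb E_w\,I(Y_{t+1};B\mid w)=\frac1n\,I(Y_1\cdots Y_n;B)\le\frac{\ln\dim B}{n},\tag{3}$$
where the information on the left is computed in the state conditioned on $w$.

**Case $Q\le d$.** Fix $w$ and run $j$ steps of $\mathcal A$ on unused systems. Let $\xi_j$ be the resulting state of $CR$, and let $\Theta_j$ be the joint state of $CRA_N$. Put
$$e_j=\Delta(\Theta_j,\ \xi_j\otimes\sigma_w),$$
so that $e_0=0$. By Lemma 3.1 with side register $CA_N$, a probe with index $j$ has mutual information at least $e_j^2/(3Q)$ with $A_N$. The index is uniform and independent of $A_N$. Thus (3) with $B=A_N$ yields
$$\mathbb E\ \frac1k\sum_{j=1}^ke_j^2\le\frac{3Q\ln d}{L}.\tag{4}$$

Let $\xi'_j$ be the state of $CR$ after $j$ steps on independent copies of $\sigma_w$. For $j<k$, symmetry shows that $\Theta_j$ is also the joint state of $CR$ and the next input system. Therefore $\xi_{j+1}=\Lambda_{j+1}(\Theta_j)$, while $\xi'_{j+1}=\Lambda_{j+1}(\xi'_j\otimes\sigma_w)$. Data processing and the triangle inequality give
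$$\Delta(\xi_{j+1},\xi'_{j+1})\le e_j+\Delta(\xi_j,\xi'_j).$$
It follows that $u(w)\le\sum_{j<k}e_j$. Reading $p$ from $C$ in both $\Theta_k$ and $\xi_k\otimes\sigma_w$ shows that $s(w)\le e_k$. So (2) is at most $\delta+\varepsilon^{-1}\mathbb E\sum_{j\le k}e_j$, and the claim follows from (4) by Cauchy–Schwarz.

**Case $Q>d$.** Let $\rho_w^{(j)}$ be the state of $j$ unused systems given $w$, and put
$$e=\Delta\big(\rho_w^{(k+1)},\ \sigma_w\otimes\rho_w^{(k)}\big).$$
Apply Lemma 3.1 with $R$ the next system to be probed and $B$ the last $k$ systems. By (3),
$$\mathbb E\,e^2\le 3d\cdot\frac{k\ln d}{kL}=\frac{3d\ln d}L.$$
Taking marginals gives $\Delta(\rho_w^{(j+1)},\sigma_w\otimes\rho_w^{(j)})\le e$ for all $j\le k$. Telescoping, $u(w)\le\Delta(\rho_w^{(k)},\sigma_w^{\otimes k})\le(k-1)e$. Viewing the single system in the definition of $e$ as $A_N$ and applying $\mathcal A$ to the other $k$ gives $s(w)\le e$. So (2) is at most $\delta+(k/\varepsilon)\mathbb E\,e$, which proves the claim. ∎

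Without quantum memory, we can save a factor of $k$. The next result extends [1, Theorem 2.3] to adaptive learners and removes its factor $\log^2N$.

**Theorem 3.3.** *If $Q=1$, there is a stream learner on $N\ge kL+1$ systems with $\operatorname{err}_\varepsilon\le\delta+\varepsilon^{-1}\sqrt{2k\ln d/L}$.*

*Proof.* We may assume that $C$ keeps the whole transcript $h_j$ of the first $j$ steps. Step $j+1$ is then a measurement of one system, determined by $h_j$. Run Algorithm 1 with $j=k$ in every probe. Put $\iota(w)=I(h_k;A_N\mid w)$, so that $\mathbb E\,\iota\le(\ln d)/L$ by (3).

Given $w$ and $h_j$, the next system has the same state $\sigma_{w,h_j}$ as $A_N$. By the chain rule and data processing, the relative entropy of the transcript law with respect to its law on $\sigma_w^{\otimes k}$ is at most
$$\sum_{j=0}^{k-1}\mathbb E\big[D(\sigma_{w,h_j}\|\sigma_w)\mid w\big]=\sum_{j=0}^{k-1}I(h_j;A_N\mid w)\le k\,\iota(w).$$
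Pinsker's inequality gives $u\le\sqrt{k\iota/2}$ and $s\le\sqrt{\iota/2}$. Substituting into (2) and applying Jensen's inequality completes the proof. ∎

### 3.2 Neither Dimension Factor Can Be Removed

> **Question:** Could a different stream learner, designed for the task at hand, avoid the dependence on $Q$ or on $d$?

It could not. Our hard tasks come from tests on two copies. For an effect $G$ on two systems, let $g(\sigma)=\operatorname{tr}G\sigma^{\otimes2}$. Define the task $\mathcal T_G$ by
$$K_{\rm high}=\{\sigma:g(\sigma)\ge0.8\},\qquad K_{\rm low}=\{\sigma:g(\sigma)\le0.9\}.$$
An i.i.d. learner repeats the test 500 times and answers "high" if at least a $0.85$ fraction of the tests accept. By Hoeffding's inequality its error is at most $e^{-2.5}<1/10$. It needs only the memory of a single test.

**Lemma 3.4.** *Let $\mu$ be a prior on states with $g(\sigma)=1$. Suppose that, for every measurement on $n$ copies of $\sigma\sim\mu$ and every outcome of positive probability, the posterior mean $\bar\sigma$ satisfies $g(\bar\sigma)\le3/4$. Then every stream learner for $\mathcal T_G$ on $N\le n+1$ systems has $\operatorname{err}_{1/50}\ge1/2$.*

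*Proof.* We have $|g(\sigma)-g(\sigma')|\le2\Delta(\sigma,\sigma')$. On a stream $\sigma^{\otimes N}$ with $g(\sigma)=1$, the test state is $\sigma$. It is at distance at least $1/20$ from $K_{\rm low}$, so "low" is an error.

On the stream $\int\sigma^{\otimes N}d\mu$, the test state is a posterior mean. It is at distance at least $1/40$ from $K_{\rm high}$, so "high" is an error.

The probability of "high" on the second stream is the $\mu$-average of its probability on the first streams. Hence some stream has error at least $1/2$. ∎

**Theorem 3.5.** $\operatorname{Price}(d,Q)\ge\min\{Q,d\}$ *and* $\operatorname{Price}(d,Q)\ge\lfloor\log_4d\rfloor$.

*Proof.* **First bound.** Let $q=\min\{Q,d\}$, which we may assume is at least 2. Fix a subspace $\mathbb C^q\subseteq\mathbb C^d$. Let $\Pi_n$ project onto the symmetric subspace of $(\mathbb C^q)^{\otimes n}$, which has dimension $r_n=\binom{n+q-1}{n}$.

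Take $G=\Pi_2$. This test has memory $q$: it checks whether the first system lies in $\mathbb C^q$, and if so stores it until the second arrives. For states on $\mathbb C^q$ we have $g(\sigma)=(1+\operatorname{tr}\sigma^2)/2$.

Let $\mu$ be the Haar measure on pure states $\psi$ of $\mathbb C^q$. Then $g(\psi)=1$ and $\int\psi^{\otimes n}d\mu=\Pi_n/r_n$. Consider an outcome with effect $M$ and a unit vector $\phi$. Since $\Pi_{n+1}\le\Pi_n\otimes I$,
$$\langle\phi|\bar\sigma|\phi\rangle=\frac{\operatorname{tr}[(M\otimes|\phi\rangle\langle\phi|)\Pi_{n+1}]/r_{n+1}}{\operatorname{tr}[M\Pi_n]/r_n}\le\frac{r_n}{r_{n+1}}=\frac{n+1}{n+q}.$$
For $n=q-2$ this gives $\operatorname{tr}\bar\sigma^2\le1/2$, and so $g(\bar\sigma)\le3/4$. Lemma 3.4 rules out all $N\le q-1$.

**Second bound.** Let $\ell=\lfloor\log_4d\rfloor$, which we may assume is at least 2. Label $4^\ell$ vectors of an orthonormal basis by pairs $(a,b)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$. The test measures both systems in this basis. It accepts if the outcomes are labelled vectors $(a,b)$ and $(a',b')$ with $a\cdot b'=a'\cdot b$. It has memory 1.

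Draw a uniformly random symmetric matrix $S\in\mathbb F_2^{\ell\times\ell}$. Let $\sigma_S$ be the diagonal state of $(a,Sa)$ for uniform $a$. Symmetry of $S$ gives $g(\sigma_S)=1$.

Any measurement on $n$ copies is a randomized function of the classical sample $z=(a_i,Sa_i)_{i\le n}$. Every posterior mean is therefore a mixture of the states $\sigma_z=\mathbb E[\sigma_S\mid z]$. It suffices to bound $\operatorname{tr}G(\sigma_z\otimes\sigma_{z'})$ for any two samples $z,z'$.

Let $V$ be the span of the $a_i$ in $z$. Given $z$, the matrix $S$ is a fixed matrix plus a uniformly random symmetric bilinear form on $\mathbb F_2^\ell/V$. For $a\notin V$, extend $a$ to a basis of this quotient. The corresponding row of the form is uniform, so $Sa$ is uniform on a coset of $V^\perp$.

Now draw $(a,b)\sim\sigma_z$ and $(a',b')\sim\sigma_{z'}$ independently. If neither $a$ nor $a'$ lies in $V$, then $a'\cdot b$ is a uniform bit given $(a,a',b')$. Since $a$ and $a'$ are uniform,
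$$\operatorname{tr}G(\sigma_z\otimes\sigma_{z'})\le\tfrac12+\tfrac12\Pr[a\in V\text{ or }a'\in V]\le\tfrac12+2^{n-\ell}.$$
This is $3/4$ for $n=\ell-2$. Lemma 3.4 rules out all $N\le\ell-1$. ∎

**Corollary 3.6.** *For all $d\ge2$ and $Q\ge1$,*
$$\Omega\big(\min\{Q,d\}+\ln d\big)\le\operatorname{Price}(d,Q)\le O\big(\min\{Q,d\}\ln d\big).$$
*In particular, the price is polylogarithmic in $d$ if and only if the memory consists of $O(\log\log d)$ qubits.*

*Proof.* Combine Theorems 3.2 and 3.5. ∎

## 4 Convex Tasks: Learning from Separable and Entangled Streams

### 4.1 Entangled Streams Defeat Every Learner

The streams in Theorem 3.5 are hard because the test state averages over a variable that the learner cannot see. One might suspect that the limit comes only from this way of scoring predictions. Convex tasks are unaffected by such averaging, and on fully separable streams they have no dimension overhead.

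**Lemma 4.1.** *For a convex task, running a $(k,\delta)$-learner on $k$ systems of a fully separable stream of length $N>k$ gives error at most $(\delta+k(k+1)/N)/\varepsilon$.*

The proof is in Appendix A.2.

> **Question:** Does convexity also give an efficient lifting for entangled streams?

It does not. In the next result, every system lies in a fixed subspace with certainty, so conditioning plays no role.

**Theorem 4.2.** *Let $d=m^3$ with $m\ge3$. There is a convex task with two predictions that has a $(2r,e^{-r/100})$-learner for every $r$, while every stream learner on $N\le m/3$ systems has $\operatorname{err}_{1/50}\ge1/2$.*

*Proof.* View a system as three particles of dimension $m$. Call the first its *head* and the other two its *tail*. Let $\wedge^n$ denote the antisymmetric subspace of $n$ particles. Define two families of subspaces:
$$\mathcal F_0=\{\mathbb C^m\otimes b:\ b\text{ a unit vector of the tail}\},\qquad \mathcal F_1=\{(I\otimes U)\wedge^3:\ U\text{ a unitary on the tail}\}.$$
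The prediction $i\in\{0,1\}$ asserts that the state is not concentrated on a subspace of the other family. Writing $\Pi_S$ for the projector onto $S$,
$$K_i=\{\sigma:\ \operatorname{tr}\Pi_S\sigma\le24/25\text{ for all }S\in\mathcal F_{1-i}\}.$$
Both sets are closed and convex, and both contain $I/d$.

**The i.i.d. learner.** If $\sigma\notin K_1$, the tail of $\sigma$ has an eigenvalue above $0.96$, so its purity exceeds $0.92$.

Suppose instead that $\sigma\notin K_0$, as witnessed by $S\in\mathcal F_1$. For a unit vector in $\wedge^3$, the head has eigenvalues at most $1/3$, because at most one of the three particles can occupy any given one-particle state. The tail has the same nonzero eigenvalues. Hence $P_b=I\otimes|b\rangle\langle b|$ satisfies $\|P_b\Pi_S\|\le1/\sqrt3$ for every unit vector $b$, and
$$\sqrt{\operatorname{tr}P_b\sigma}\le\|P_b\Pi_S\sqrt\sigma\|_2+\|(I-\Pi_S)\sqrt\sigma\|_2\le\tfrac1{\sqrt3}+\tfrac15.$$
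The largest eigenvalue of the tail of $\sigma$, and thus its purity, is below $0.61$.

The swap test on two tails therefore accepts with probability above $0.96$ in the first case and below $0.805$ in the second. The learner performs $r$ such tests and predicts $0$ exactly when at least a $0.88$ fraction accept. By Hoeffding's inequality its error is at most $e^{-2r(0.075)^2}\le e^{-r/100}$.

**The hard streams.** For $n\le m$, let $\alpha_n$ be the maximally mixed state on $\wedge^n$. Its marginal on any $n'$ particles is $\alpha_{n'}$.

* A stream of type 0 puts the $N$ heads in the state $\alpha_N$ and every tail in the same pure state $b$.
* A stream of type 1 puts all $3N$ particles in the state $\alpha_{3N}$ and then applies the same unitary $U$ to every tail.

Both are permutation invariant. A stream of type $i$ is supported on $S^{\otimes N}$ for some $S\in\mathcal F_i$. Its test state is thus supported on $S$ whatever the learner observes, and is at distance at least $1/25$ from $K_{1-i}$. So the learner errs unless it names the type.

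Exchanging two tails transposes two pairs of particles, so it acts as $+1$ on $\wedge^{3N}$. In a stream of type 1, the tails therefore lie in the symmetric subspace of $(\mathbb C^{m^2})^{\otimes N}$. This subspace is irreducible under $U^{\otimes N}$. Let $\omega$ be the maximally mixed state on it.

By Schur's lemma, averaging the type 1 streams over Haar-random $U$ gives $\alpha_N\otimes\omega$. Averaging the type 0 streams over Haar-random $b$ gives the same state. The learner's output has the same law under both averages, so on some stream it names the wrong type with probability at least $1/2$. ∎

### 4.2 Can a Fixed Target Be Certified Efficiently?

In the second motivating example, the buyer knows which state $\sigma_0$ was ordered. The buyer wants to accept an honest shipment, and otherwise to accept only if the test state is close to a convex set $K$ of tolerable states. For this problem, quantum memory is no obstacle.

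**Theorem 4.3.** *Let $K$ be a closed convex set of states containing $\sigma_0$. Suppose some test on $k$ systems accepts $\sigma_0^{\otimes k}$ with probability at least $3/4$, and accepts $\sigma^{\otimes k}$ with probability at most $1/4$ for every $\sigma\notin K$. Then for all $\varepsilon,\eta\in(0,1/2)$ there is a test on $N-1$ systems, with*
$$N=O\Big(k^2\ln d+(k+\varepsilon^{-2})\ln\frac1{\varepsilon\eta}\Big),$$
*that has the following properties.*

1. *It accepts the stream $\sigma_0^{\otimes N}$ with probability at least $1-\eta$.*
2. *If it accepts a stream with probability greater than $\eta$, then the test state $\sigma_{\rm acc}$ conditioned on acceptance satisfies $\Delta(\sigma_{\rm acc},K)\le\varepsilon$.*

The proof, in Appendix B, does not run the original test on the stream. It shows that if a mixture of bad streams could imitate $\sigma_0^{\otimes N}$, then independent copies of their marginals could imitate $\sigma_0^{\otimes k}$. The new test comes from the minimax theorem and need not be computationally efficient.

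**Remark 4.4.** The single target cannot be replaced by an arbitrary set of honest sources. In Theorem 4.2, give the head two particles, and define $K$ like $K_0$ using the subspaces $(V\otimes U)\wedge^4$. The bound $1/3$ on tail eigenvalues still holds, by tracing out one head particle. Swap tests on tails thus accept every pure product state $a\otimes b$ and reject states outside $K$. However, for $N\le m/4$, both the heads and the tails of $\alpha_{4N}$ lie in symmetric subspaces. Its average over $V$ and $U$ is then exactly the Haar mixture of the honest streams $(a\otimes b)^{\otimes N}$.

## A Proofs for Lifting I.I.D. Learners

### A.1 Proof of Lemma 3.1

Choose finitely many unit vectors $v\in\mathbb C^Q$ and probabilities $\pi_v$ such that $\sum_v\pi_v|v\rangle\langle v|^{\otimes3}$ equals its Haar average. Such a choice exists by Carathéodory's theorem. The measurement $\mathcal M_Q$ has effects $M_v=Q\pi_v|v\rangle\langle v|$.

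The Haar average is the sum of the six permutation operators divided by $Q(Q+1)(Q+2)$. Taking partial traces gives $\sum_vM_v=I$ and, for traceless $P$ and $P'$,
$$\sum_vM_v\langle v|P|v\rangle=\frac P{Q+1},\qquad \sum_vM_v\langle v|P|v\rangle\langle v|P'|v\rangle=\frac{\operatorname{tr}(PP')I+PP'+P'P}{(Q+1)(Q+2)}.\tag{5}$$

**An unbiased estimator.** Let $O$ be Hermitian with $\|O\|\le1$ and $\operatorname{tr}O(\alpha-\beta)=2\Delta(\alpha,\beta)$. Write
$$O=I\otimes O_1+O_0,\qquad O_0=\sum_aP_a\otimes B_a,$$
where all operators are Hermitian and each $P_a$ is traceless. Define operators on $B$ by
$$Z_v=O_1+(Q+1)\sum_a\langle v|P_a|v\rangle B_a.$$
By (5), $\sum_vM_v\otimes Z_v=O$ and
$$\sum_vM_v\otimes Z_v^2=O^2-O_0^2+\frac{Q+1}{Q+2}\big(I\otimes\Xi+O_0^2+\Gamma\big),\tag{6}$$
where $\Xi=\operatorname{tr}_RO_0^2$ and $\Gamma=\sum_{a,b}P_bP_a\otimes B_aB_b$.

**Its second moment.** Since $\operatorname{tr}_RO_0=0$, we have $0\le\Xi=\operatorname{tr}_RO^2-QO_1^2\le QI$.

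To bound $\Gamma$, let $X_{ij}=\langle i|O_0|j\rangle$, an operator on $B$ with $X_{ij}^\dagger=X_{ji}$. The $(i,j)$ block of $\Gamma$ is $\sum_lX_{lj}X_{il}$. For any vector $x=\sum_i|i\rangle\otimes x_i$, Cauchy–Schwarz gives
$$\langle x|\Gamma|x\rangle=\sum_{i,j,l}\langle X_{jl}x_i,\ X_{il}x_j\rangle\le\sum_{i,j,l}\|X_{jl}x_i\|^2=\langle x|I\otimes\Xi|x\rangle.$$
Thus (6) is at most $O^2+2I\otimes\Xi\le3QI$.

**From second moments to relative entropy.** Let $\hat\alpha$ and $\hat\beta$ be the measured states. Let $Z=\bigoplus_vZ_v$ act on the outcome register and $B$. We have shown that $\operatorname{tr}Z(\hat\alpha-\hat\beta)=2\Delta(\alpha,\beta)$, and that $\operatorname{tr}Z^2\hat\alpha$ and $\operatorname{tr}Z^2\hat\beta$ are at most $3Q$. The commutator of two Hermitian operators is anti-Hermitian, so
$$2\Delta(\alpha,\beta)=\operatorname{Re}\operatorname{tr}\Big[Z\big(\hat\alpha^{1/2}+\hat\beta^{1/2}\big)\big(\hat\alpha^{1/2}-\hat\beta^{1/2}\big)\Big]\le2\sqrt{3Q}\ \big\|\hat\alpha^{1/2}-\hat\beta^{1/2}\big\|_2.$$
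Finally,
$$\big\|\hat\alpha^{1/2}-\hat\beta^{1/2}\big\|_2^2=2-2\operatorname{tr}\hat\alpha^{1/2}\hat\beta^{1/2}\le-2\ln\operatorname{tr}\hat\alpha^{1/2}\hat\beta^{1/2}\le D(\hat\alpha\|\hat\beta).$$
The last step is Jensen's inequality for the weights $\lambda_i|\langle u_i|u'_j\rangle|^2$, where $(\lambda_i,u_i)$ are the eigenpairs of $\hat\alpha$ and $u'_j$ are the eigenvectors of $\hat\beta$. ∎

### A.2 Proof of Lemma 4.1

A fully separable stream is a mixture of randomly permuted products $\sigma_1\otimes\cdots\otimes\sigma_N$. Sampling $k+1$ of the factors with replacement gives $\bar\sigma^{\otimes(k+1)}$, where $\bar\sigma=\frac1N\sum_i\sigma_i$. An index repeats with probability at most $k(k+1)/(2N)$. So the marginal $\rho^{(k+1)}$ is within this trace distance of a mixture of i.i.d. states.

Let $M_p$ be the effects of the learner, and let $\sigma_p$ be the test state given $p$. For each $p$, choose $W_p$ attaining the maximum in (1) for $\sigma_p$ and $K_p$, with corresponding constant $c_p$. Take $W_p=0$ if $p$ has probability zero. The operator $G=\sum_pM_p\otimes(W_p-c_pI)$ satisfies $\|G\|\le1$ and
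$$\operatorname{tr}G\rho^{(k+1)}=\mathbb E\,\Delta(\sigma_p,K_p).$$
For every state $\sigma$, the quantity $\operatorname{tr}W_p\sigma-c_p$ is at most $0$ when $\sigma\in K_p$ and at most $1$ otherwise. Hence $\operatorname{tr}G\sigma^{\otimes(k+1)}\le\delta$. It follows that $\mathbb E\,\Delta(\sigma_p,K_p)\le\delta+k(k+1)/N$, and Markov's inequality completes the proof. ∎

## B Certifying a Fixed Target

Throughout this appendix, $\sigma_0$, $K$ and $k$ are as in Theorem 4.3.

### B.1 Bad Streams Cannot Imitate the Target

**Lemma B.1.** *Let $\tau=\sum_fq_f\rho_f$ be a finite mixture of permutation-invariant states on $m$ systems. Suppose that the one-system marginal $\sigma_f$ of each $\rho_f$ lies outside $K$. Then*
$$D(\tau\|\sigma_0^{\otimes m})\ge\frac m{2k}-\frac k2\ln d.$$

*Proof.* We may assume that the left side is finite. Put $\mu_j=\sum_fq_f\sigma_f^{\otimes j}$ and $D_j=D(\mu_j\|\sigma_0^{\otimes j})$, with $D_0=0$. The i.i.d. test gives $\Delta(\mu_k,\sigma_0^{\otimes k})\ge1/2$, so $D_k\ge1/2$ by Pinsker's inequality.

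For $0\le j<k$, consider the state
$$\Omega=\sum_fq_f\,\sigma_f^{\otimes j}\otimes\rho_f$$
on $BA_1\cdots A_m$, where $B$ holds the $j$ fresh copies. Its marginal on each $BA_i$ is exactly $\mu_{j+1}$. It is separable between $B$ and the rest, so
$$D(\Omega\|\mu_j\otimes\sigma_0^{\otimes m})=I(B;A_1\cdots A_m)+D(\tau\|\sigma_0^{\otimes m})\le j\ln d+D(\tau\|\sigma_0^{\otimes m}).$$
On the other hand, strong subadditivity gives $H(A_1\cdots A_m|B)\le mH(A_1|B)$ for the conditional entropy. Therefore
$$D(\Omega\|\mu_j\otimes\sigma_0^{\otimes m})\ge m\big(-H(A_1|B)-\operatorname{tr}\mu_1\ln\sigma_0\big)=m(D_{j+1}-D_j).$$
Summing over $j$ yields $m/2\le mD_k\le\frac{k^2}2\ln d+kD(\tau\|\sigma_0^{\otimes m})$. ∎

### B.2 Proof of Theorem 4.3

Let $N=3m$. Divide the stream into blocks $X,Y,Z$ of $m$ systems each, with $A_N$ in $Z$. The test will act on $XY$. Put
$$\gamma=\varepsilon/4,\qquad s=e^{-m\gamma^2/2},\qquad \beta=\sqrt{d^{k/2}e^{-m/(2k)}+s/\gamma}+\sqrt s.$$
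For some $m$ of the order stated in the theorem, $\beta\le\gamma\eta$.

For an effect $W$, let $\bar W_X$ be the fraction of systems in $X$ that accept when each is measured with $\{W,I-W\}$. Define $\bar W_Y$ and $\bar W_Z$ likewise. On any permutation-invariant state of two blocks, say $X$ and $Y$,
$$\Pr[\bar W_X-\bar W_Y>\gamma]\le s.\tag{7}$$
Indeed, given the total number of acceptances, $X$ is a sample without replacement. The event says that its mean exceeds the population mean by more than $\gamma/2$, and Hoeffding's inequality applies [20].

**The bad operators.** Let $c_W$ be as in (1). For a stream $\rho$ and an effect $W$, consider the unnormalized state of $XY$ on the event $\bar W_Z\ge c_W+3\gamma$. Let $\mathcal C$ be the convex hull of all these operators. We claim that
$$F(\sigma_0^{\otimes2m},\xi)\le\beta\qquad\text{for all }\xi\in\mathcal C.\tag{8}$$

Write $\xi=\sum_fq_f\xi_f$, where $\xi_f$ arises from an effect $W_f$ with constant $c_f$. By Uhlmann's theorem, $\sigma_0^{\otimes2m}$ has an extension whose fidelity with $\sum_fq_f|f\rangle\langle f|\otimes\xi_f$ equals $F(\sigma_0^{\otimes2m},\xi)$. Measure the label $f$ and randomly permute the $2m$ systems. These operations do not decrease fidelity. We obtain permutation-invariant operators $\omega_f\ge0$ with
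$$\sum_f\omega_f=\sigma_0^{\otimes2m},\qquad F(\sigma_0^{\otimes2m},\xi)\le\sum_fF(\omega_f,q_f\xi_f).$$

Let $E_f$ be the effect on $X$ of the event $(\bar W_f)_X\ge c_f+2\gamma$. By (7), $\operatorname{tr}(I-E_f)\xi_f\le s$. Put $a_f=\operatorname{tr}E_f\omega_f$. Monotonicity of fidelity under the measurement $\{E_f,I-E_f\}$, followed by Cauchy–Schwarz, gives
$$F(\sigma_0^{\otimes2m},\xi)\le\sum_f\Big(\sqrt{a_fq_f}+\sqrt{q_fs\operatorname{tr}\omega_f}\Big)\le\sqrt{\textstyle\sum_fa_f}+\sqrt s.\tag{9}$$

Call $f$ *heavy* if $a_f>(s/\gamma)\operatorname{tr}\omega_f$. The other indices contribute at most $s/\gamma$ to $\sum_fa_f$.

For heavy $f$, let $\rho_f=\operatorname{tr}_X(E_f\omega_f)/a_f$, a permutation-invariant state on $Y$. By (7) applied to $\omega_f$, the probability under $\rho_f$ that $(\bar W_f)_Y<c_f+\gamma$ is at most $s\operatorname{tr}\omega_f/a_f<\gamma$. Also $c_f+\gamma\le1$, because $a_f>0$. The mean of $(\bar W_f)_Y$ therefore exceeds $(c_f+\gamma)(1-\gamma)\ge c_f$. So the one-system marginal of $\rho_f$ lies outside $K$.

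Let $a$ be the sum of $a_f$ over heavy $f$. If $a>0$, the state $\tau=a^{-1}\sum_{f\text{ heavy}}a_f\rho_f$ satisfies
$$a\tau\le\sum_f\operatorname{tr}_X\omega_f=\sigma_0^{\otimes m}.$$
Operator monotonicity of the logarithm gives $D(\tau\|\sigma_0^{\otimes m})\le\ln(1/a)$. Lemma B.1 then gives $a\le d^{k/2}e^{-m/(2k)}$. Substituting into (9) proves (8).

**The test.** For positive operators $\alpha$ and $\xi$, the Powers–Størmer inequality $\|\alpha-\xi\|_1\ge\|\sqrt\alpha-\sqrt\xi\|_2^2$ gives
$$\min_{0\le T\le I}\big[\operatorname{tr}(I-T)\alpha+\operatorname{tr}T\xi\big]=\tfrac12\big(\operatorname{tr}\alpha+\operatorname{tr}\xi-\|\alpha-\xi\|_1\big)\le F(\alpha,\xi).$$
The expression being minimized is affine in each of $T$ and $\xi$. The effects form a compact convex set, and $\mathcal C$ is convex. By (8) and the minimax theorem, a single effect $T$ on $XY$ satisfies
$$\operatorname{tr}(I-T)\sigma_0^{\otimes2m}+\operatorname{tr}T\xi\le\beta\qquad\text{for all }\xi\in\mathcal C.\tag{10}$$
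The test accepts on the outcome $T$. Both terms in (10) are nonnegative, so the first property follows from $\beta\le\eta$.

For the second property, suppose a stream is accepted with probability greater than $\eta$, and fix an effect $W$. By symmetry within $Z$ and by (10),
$$\operatorname{tr}W\sigma_{\rm acc}=\mathbb E[\bar W_Z\mid\text{accept}]\le c_W+3\gamma+\Pr[\bar W_Z\ge c_W+3\gamma\mid\text{accept}]\le c_W+3\gamma+\frac\beta\eta\le c_W+\varepsilon.$$
This holds for every $W$, so (1) gives $\Delta(\sigma_{\rm acc},K)\le\varepsilon$. ∎
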